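# Contextual Active Model Selection with Few Model Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Active model selection saves labels by looking at where $k$ pre-trained models disagree. To see the disagreement, existing algorithms run every model on each of the $T$ inputs. We determine how many of these $kT$ model calls are needed. Consider classification with $N=k^d$ model selection policies, the best of which makes at most $L$ mistakes. We prove that the minimax number of calls for regret $R$ is
$$T+kd\,(1+L/R)^2$$
up to a factor $O(\log k)$, for every $R$ from the full-information rate up to a constant fraction of $T$. In particular, the full-information regret $O(\sqrt{L\ln N}+\ln N)$ is attainable with $\tilde O(T+kL)$ calls. The upper bound holds on adversarial streams and uses only $O((L^2/R^2+T/R)\ln N)$ labels. The lower bound holds on i.i.d. streams. A learner that picks its model before seeing any answer needs $T/L$ times more calls in the term that depends on $k$. Our algorithm avoids this cost by testing whether a sampled answer is an outlier. It also applies to metric, squared and cost-sensitive losses.

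## 1 Introduction

A system that chooses among pre-trained models pays for labels, and it pays for running the models. Liu, Xia, Stevens and Chen (2024) divide the literature on active model selection according to these two costs, and their algorithm CAMS addresses the first. It maintains weights over policies that map contexts to models, and it requests a label when the weighted models disagree.

Measuring this disagreement requires the answers of all $k$ models in every round. In their CIFAR10 experiment, this means running 80 networks in order to choose one. Bandit algorithms run one model per round, but their regret is larger by a factor $\sqrt k$. The known results between these extremes suggest a fixed exchange rate: $m$ calls per round leave a factor $\sqrt{k/m}$.

We show that the exchange rate is much better when some policy is accurate, which is the usual reason for using pre-trained models. Let $L^*$ be the loss of the best of $N$ policies. The contributions are as follows.

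- **An algorithm.** TRIM has regret $O(\sqrt{L^*\ln N}+\ln N)$ on adversarial classification streams with $O(T\log k+k(L^*+\ln N))$ calls. With a second schedule, it has loss $(1+\epsilon)L^*+O(\epsilon^{-1}\ln N)$ with $\tilde O(T+k/\epsilon^2)$ calls. Neither guarantee requires knowledge of $L^*$ or depends on the number of classes. To our knowledge, both are new even for binary prediction with expert advice.
- **The call complexity.** Lower bounds for arbitrary learners match the trade-off between calls and regret up to $O(\log k)$. The same algorithm also attains the optimal $L^2/R^2$ term in the number of labels.
- **Why earlier approaches cannot attain it.** CAMS, Hedge, EXP4 and the standard limited-advice algorithms choose their model without using the current answers. Any such learner needs $\Omega(kT/\log k)$ calls for full-information regret. A learner with a fixed cap on calls per round needs a cap of $\Omega(k/\log k)$.
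- **Other losses.** The algorithm covers regression, probability forecasts, structured outputs and non-uniform misclassification costs. Liu et al. left such losses as an open direction.

| Algorithm | Regret | Model calls | Labels |
|---|---|---|---|
| Hedge (Freund and Schapire, 1997) | $\sqrt{L\ln N}$ | $kT$ | $T$ |
| Allen-Zhu et al. (2018) | $\tilde O(\sqrt{kL}+k)$ | $T$ | $T$ |
| Seldin et al. (2014), no contexts | $\sqrt{(k/m)T\ln k}$ | $mT$ | $T$ |
| CAMS, fixed number of classes | $\sqrt{T\ln N}$ to $T^{3/4}\sqrt{\ln N}$ | $kT$ | $(L+\text{regret})\ln T$ |
| **TRIM** | any $R\gtrsim\sqrt{L\ln N}$ | $T\log k+k(1+L/R)^2\ln N$ | $(L^2/R^2+T/R)\ln N$ |

*Table 1: Guarantees for adversarial classification, up to constants, when $L\ge\max\{L^*,\ln N\}$.*

## 2 Related Work

**Active model selection.** Label-efficient prediction (Cesa-Bianchi et al., 2005) and its disagreement-based refinements (Karimi et al., 2021; Castro et al., 2023; Liu et al., 2024) assume that all answers are visible. Turrin et al. (2026) and Wei et al. (2026) study feedback budgets for language models. Madani et al. (2004) and DeSalvo et al. (2025) charge for probes, with the goal of learning one model or one static router.

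**Limited advice.** Seldin et al. (2014) show that with $m$ observations per round the minimax regret is $\sqrt{kT/m}$ up to a logarithm. Thune and Seldin (2018) reduce the variance by estimating loss differences, as we do.

The closest work is that of Saad and Blanchard (2023). For exp-concave losses, they predict the midpoint of two sampled experts and obtain regret $O((k/m)\log k)$. The gain from averaging pays for the variance of their estimator. Van der Hoeven et al. (2022) use a similar cancellation to save labels. Classification offers no gain from curvature, so we obtain one by removing outliers. We also avoid exploring all models at a fixed rate, which is what permits regret far below $k$.

**Contextual bandits.** EXP4 (Auer et al., 2002) has regret $O(\sqrt{kT\ln N})$. Small-loss bandit algorithms discard actions of low probability (Allenberg et al., 2006; Allen-Zhu et al., 2018). Our trimming step descends from this idea. Here it acts on the distribution of answers, which is too expensive to compute.

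**Agnostic active learning.** Let $\beta$ be the best error rate and $\alpha$ the target excess error. The label lower bound $\beta^2/\alpha^2$ is due to Kääriäinen (2006) and Beygelzimer et al. (2009). Hanneke (2025) attained it as the leading term for every VC class, in the pool-based setting with free evaluations. Our label bounds are online counterparts of these results. Lemma 9 adapts the star construction of Hanneke and Yang (2015).

**Robust estimation and sequential tests.** Our anchor is the median-distance selector of Nemirovski and Yudin, as developed by Hsu and Sabato (2016). Our outlier test is the sequential rank test of Besag and Clifford (1991). Quantiles of a weighted committee also appear in recent algorithms for hypothesis selection (Zou, 2026; Kale et al., 2026).

## 3 Problem Statement

**Notations.** There are $k\ge2$ models with answers in a set $\mathcal A$, and $N\ge2$ known policies $\pi_1,\dots,\pi_N$. Each policy maps a context to a distribution over $[k]$. The loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$. We assume that there are a known symmetric distance function $D:\mathcal A^2\to[0,1]$ with $D(a,a)=0$, and a known $K\ge1$, such that for all $a,a',y$,
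$$\Big(\sqrt{\ell(a,y)}-\sqrt{\ell(a',y)}\Big)^2\le D(a,a')\le K\big(\ell(a,y)+\ell(a',y)\big).\tag{1}$$
We do not require a triangle inequality for $D$.

Classification with any number of classes satisfies (1) with $D=\mathbb I\{a\ne a'\}$ and $K=1$. A cost matrix with zero diagonal and other entries in $[c,1]$ satisfies it with the same $D$ and $K=1/c$. If $\sqrt\ell$ is a metric, then (1) holds with $D=\ell$ and $K=2$. This covers every metric bounded by one, the squared loss on $[0,1]$, and the normalized Brier score.

Constants in $O(\cdot)$ depend only on $K$. The notation $\tilde O(\cdot)$ also hides logarithms of $k$, $N$ and $T$.

**The protocol.** In round $t=1,\dots,T$, where $T\ge2$, the environment picks a context $x_t$, answers $f_{t,1},\dots,f_{t,k}$ and a label $y_t$. An *adversarial* environment may use all earlier rounds. A *stochastic* environment draws these tuples i.i.d.

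The learner sees $x_t$. The models are black boxes, and the learner sees $f_{t,j}$ only by *calling* model $j$. It makes calls adaptively and then predicts some $\hat a_t\in\mathcal A$. After predicting, and before the next round, it may query $y_t$ and make further calls. If calls are free, this is the setting of Liu et al.

**Performance metric.** Write $\ell_{t,j}=\ell(f_{t,j},y_t)$ and
$$L^*=\min_i\mathbb E\sum_t\langle\pi_i(x_t),\ell_t\rangle,\qquad \mathcal R_T=\mathbb E\sum_t\ell(\hat a_t,y_t)-L^*.$$
Let $C$ be the expected total number of calls, and $B$ the expected number of labels queried.

## 4 Trimmed Model Selection

TRIM maintains a distribution $q_t$ over policies. It induces the distribution $w_t=\sum_iq_{t,i}\pi_i(x_t)$ over models. A *draw* is the answer of an independent model $j\sim w_t$, together with an independent uniform mark in $[0,1]$. A draw costs a call only when its answer is inspected.

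Given an answer $b$, one draw *outranks* another if it is farther from $b$ in distance $D$. Ties go to the larger mark.

> **TRIM.** Input: an integer $h\ge1$ and a mode of SetRate. Set $S_{0,i}=0$ and $\hat G_0=0$. In round $t$:
>
> 1. Obtain $(\gamma_t,\delta_t)$ from SetRate. Set $\eta_t=\gamma_t\delta_t/(600K)$ and $q_{t,i}\propto\exp(-\eta_tS_{t-1,i})$.
> 2. Take $2h+1$ draws. The *anchor* $b$ is one whose median distance to these $2h+1$ draws is smallest. Write $r_t=\ell(b,y_t)$.
> 3. Take a *candidate* draw $a$ and a *panel* of $h/\delta_t$ draws. Let $\tau_t$ be the $h$-th largest distance from a panel member to $b$.
> 4. Predict $a$ if at least $h$ panel members outrank it. Otherwise predict $b$.
> 5. Flag the round with probability $\gamma_t\min\{D(a,b),\tau_t\}$.
> 6. Independently, with probability $\gamma_t\delta_t$, make a *spot check*: query $y_t$, inspect the panel, and flag the round with probability $(r_t+\tau_t)/2$.
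> 7. Let $U_t$ indicate that the round was flagged. If $U_t=1$, *audit* it: query $y_t$ and call all $k$ models. Update by (3).
>
> **SetRate.**
>
> *Additive mode*, with inputs $\gamma\in(0,1]$ and $R_0\in[\gamma^{-1}\ln N,\,T]$:
> $$\gamma_t=\gamma,\qquad \delta_t=1/\big\lceil2\sqrt{X_{t-1}}\big\rceil,\qquad X_t=(\gamma R_0/\ln N)^2+\gamma\hat G_t/\ln N.$$
> *Multiplicative mode*, with inputs $\epsilon\in(0,1]$ and $R_0\in[\epsilon^{-1}\ln N,\,T]$:
> $$\delta_t=\delta=1/\lceil200K/\epsilon\rceil,\qquad \gamma_t=\ln N/Y_{t-1},\qquad Y_t=\epsilon R_0+\delta^2\hat G_t/600.$$

**Contextual model selection.** Step 4 replaces roughly the most outlying $\delta_t$ fraction of the answers by the anchor. The prediction is always the answer of some model.

The panel is inspected one member at a time, stopping once $h$ members outrank $a$. If that happens, then $D(a,b)\le\tau_t$. Otherwise the whole panel has been seen and $\tau_t$ is known. In both cases step 5 can be carried out.

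**Active queries.** Step 5 detects disagreement. Step 6 detects rounds in which most of the weight is on a wrong answer. Given the anchor and the panel, the probability of an audit is
$$z_t=1-(1-\gamma_ts_t)\Big(1-\gamma_t\delta_t\frac{r_t+\tau_t}2\Big),\qquad s_t=\sum_jw_{t,j}\min\{D(f_{t,j},b),\tau_t\}.\tag{2}$$
The learner needs $z_t$ only after an audit, when it can compute it exactly.

**Model updates.** Models are charged the clipped losses $g_{t,j}=\min\{\ell_{t,j},2(r_t+\tau_t)\}$. Write $\bar g_t=\langle w_t,g_t\rangle$. With the convention $0/0=0$, the updates are
$$S_{t,i}=S_{t-1,i}+\frac{U_t}{z_t}\big(\langle\pi_i(x_t),g_t\rangle-r_t\big),\qquad \hat G_t=\hat G_{t-1}+\frac{U_t}{z_t}\bar g_t.\tag{3}$$

*Remark.* In classification, let $u$ be the weight of the models that disagree with the anchor. If $u\ll\delta_t$ and the anchor is right, then typically $r_t=\tau_t=0$. All clipped losses vanish, and no audit is needed. If $u\gg\delta_t$, the variance of the estimator costs at most a small multiple of $\delta_t$. Trimming recovers this cost when the anchor is right. When the anchor is wrong, the cost is an $O(\delta_t)$ fraction of the anchor's loss.

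## 5 Theoretical Analysis

We first show what every learner must pay on stochastic streams. We then show that TRIM pays little more on adversarial streams.

### 5.1 Stochastic setting

Take binary classification with contexts $\{0,1,\dots,d\}$. Let $\Pi_d$ consist of all $N=k^d$ maps $[d]\to[k]$, each choosing model 1 on context 0. Fix $0\le L\le T/2$ and $d\le R\le T/32$.

A learner is *$(L,R)$-good* if its regret is at most $R$ on every stochastic stream with $L^*\le L$. In this subsection, $C$ and $B$ denote its worst-case expected costs over these streams, and $c>0$ is an absolute constant.

**Theorem 1 (Lower bounds).** Every $(L,R)$-good learner for $\Pi_d$ satisfies
$$C\ge c\,\big(T+kd(1+L/R)^2\big)\qquad\text{and}\qquad B+C/k\ge c\,dT/R.$$
If $R\le L/32$, then also $B\ge c\,dL^2/R^2$. Moreover, for some class of at most $T^d$ policies over two models, every $(L,R)$-good learner has $B\ge c\,dT/R$, however many calls it makes.

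Call a learner *committed* if it predicts the answer of a model chosen before any call of that round.

**Theorem 2 (Restricted learners).** Let $R\le L/32$, and consider an $(L,R)$-good learner for $\Pi_d$. If it is committed, then $C\ge c\,kdTL/R^2$. If it makes at most $m$ calls in every round, then $m\ge c\,kdL/R^2$.

Taking $m=k$ shows that $R=\Omega(\sqrt{dL})$ for every learner. At regret of order $\sqrt{L\ln N}$, the theorem gives the two separations stated in the introduction. To do better, a learner must compare answers before predicting, and it must concentrate its calls on a few rounds.

The last bound concerns learners whose average number of calls per round is constant.

**Theorem 3 (Calls per round).** Let $d=1$, and let $m\le k/32$ be a positive integer. Every $(0,R)$-good learner with $C\le mT$ satisfies
$$C\ge\frac k{32}\Big(\frac T{8R}\Big)^{1/(8m)}\ge\frac k{32}\Big(\frac k{128mR}\Big)^{1/(8m)}.$$

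The proofs are in Appendix A.

### 5.2 Adversarial setting

The next two theorems hold for every policy class, every loss satisfying (1), every adversary and every $h\ge1$.

**Theorem 4 (Regret).** In additive mode, TRIM has $\mathcal R_T=O\big(\sqrt{L^*\ln N/\gamma}+R_0\big)$. In multiplicative mode, it has $\mathcal R_T\le\epsilon L^*+O(R_0)$.

**Theorem 5 (Query and call complexity).** Let
$$W=\begin{cases}\gamma(L^*+R_0)&\text{in additive mode},\\ \epsilon^{-2}\ln N\cdot\ln(2+\epsilon L^*/R_0)&\text{in multiplicative mode}.\end{cases}$$
Let $\chi=1$ if $D$ takes values in $\{0,1\}$, and $\chi=\log_2T$ otherwise. Then
$$B=O\Big(W+\frac{T\ln N}{R_0}\Big),\qquad C=O\big(\chi hT+k^{1+1/h}W\big).$$
In particular, $h=\lceil\log_2k\rceil$ gives $C=O(\chi T\log k+kW)$.

The guarantees in the introduction use $(\gamma,R_0)=(1,\ln N)$ and $R_0=\epsilon^{-1}\ln N$, respectively. For comparison with CAMS, take $\gamma=1$ and $R_0=\sqrt{T\ln N}$. The regret is then $O(\sqrt{T\ln N})$ on every stream, with $O(L^*+\sqrt{T\ln N})$ labels.

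Theorem 3 shows that the exponent $1+\Theta(1/h)$ is unavoidable. This is so even when one model is perfect and the target regret is $O(\log k)$.

**Corollary 6 (Minimax call complexity).** There is a constant $c_1$ such that the following holds for classification. Given $L$ and $R$ with $c_1(\sqrt{L\ln N}+\ln N)\le R\le T$, TRIM can be tuned so that every stream with $L^*\le L$ gives $\mathcal R_T\le R$,
$$C=O\big(T\log k+k(1+L/R)^2\ln N\big),\qquad B=O\big((L^2/R^2+T/R)\ln N\big).$$
For $\Pi_d$, with $L\le T/2$ and $R\le T/32$, this number of calls is optimal up to a factor $O(\log k)$. So is the total cost $C+\lambda B$, simultaneously for all label prices $\lambda\in[0,k]$.

The main step of the analysis is a one-round inequality, Lemma 12. It says that the clipped loss covers both the loss of the trimmed prediction and twice the variance cost of the estimator. No concentration of the panel is needed, which is why constant $h$ is allowed. The proofs are in Appendix B.

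## 6 Conclusion

The number of models and the length of the stream need not multiply in the cost of active model selection. A few calls per round suffice for prediction, and $\tilde O((1+L/R)^2)$ audits per stream suffice for learning, apart from occasional further audits that cost $O(T)$ calls in total.

Some questions remain. Our bounds hold in expectation, the constants are not optimized, and a gap of $O(\log k)$ is left open. The lower bounds concern classification, and curved losses admit better rates in some regimes. Finally, (1) excludes tasks with many dissimilar correct answers.

## A Proofs for the Stochastic Setting

Fix an $(L,R)$-good learner. Labels and answers lie in $\{\pm1\}$. We may assume that no model is called twice in a round. The *transcript* consists of the learner's random seed and its observations. The bounds $R$, $C$ and $B$ also hold on average under any prior on streams with $L^*\le L$.

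### A.1 Proofs of Theorems 1 and 2

**Lemma 7.** Let $R\le L/32$ and $n_0=2^{-13}kdL^2/R^2$. Then $C\ge n_0$ and $kB\ge n_0$. A cap of $m$ calls per round implies $2mL\ge n_0$. A committed learner has $C\ge2^{-14}kdTL/R^2$.

*Proof.* For a general learner set $(\beta,\mu)=(2L/T,\,1/2)$. For a committed learner set $(\beta,\mu)=(1,\,L/T)$. In both cases let $\Delta=16R/(\beta T)=16\mu R/L\le\mu/2$.

Choose $J_1,\dots,J_d$ independently. Each is $0$ with probability $1/2$, and otherwise uniform on $[k]$. In each round the label is uniform. The context is $0$ with probability $1-\beta$, and otherwise uniform on $[d]$. On context $0$ every model is right. On context $i\ge1$ the models err independently with probability $\mu$, except that model $J_i$, if $J_i\ne0$, errs with probability $\mu-\Delta$. Every such stream has $L^*\le\beta\mu T=L$.

*Information.* Let $P_{ij}$ be the law of the transcript given $J_i=j$. For a general learner, let $n_{ij}$ count the rounds with context $i$ in which both the label and the answer of model $j$ are observed. Since $\mu=1/2$, the only observation whose conditional law differs between $J_i=0$ and $J_i=j$ is the one that completes this pair.

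For a committed learner, add the label to the transcript just after the commitment, and let $n_{ij}$ count the calls to $j$ on context $i$. Then only these calls have different conditional laws.

In both cases, apply the chain rule given the other coordinates of $J$, and then joint convexity:
$$\mathrm{KL}(P_{i0}\|P_{ij})\le\mathrm{kl}(\mu,\mu-\Delta)\,\mathbb E_{i0}n_{ij}\le\frac{4\Delta^2}\mu\,\mathbb E_{i0}n_{ij}.$$
Let $n=\mathbb E\sum_{i,j}n_{ij}$ under the prior. Since $\mathbb P(J_i=0)=1/2$, we have $\sum_{i,j}\mathbb E_{i0}n_{ij}\le2n$.

Suppose that $n\le\mu kd/(64\Delta^2)$. Let $\psi_{ij}\ge0$ be any functions of the transcript with $\sum_j\psi_{ij}\le1$ for each $i$. Pinsker's and Jensen's inequalities give
$$\frac1{kd}\sum_{i,j}\mathbb E_{ij}\psi_{ij}\le\frac1k+\sqrt{\frac{4\Delta^2n}{\mu kd}}\le\frac34.\tag{4}$$

*General learners.* Let $c_{tij}$ be the expectation of $\hat a_tf_{t,j}$ given $x_t=i$ and the transcript before round $t$. Under every $J$, the answer vector on context $i$ is uniform on $\{\pm1\}^k$. The prediction precedes the label query, so $c_{tij}$ is the same function of the transcript for all $J$. Bessel's inequality gives $\sum_jc_{tij}^2\le1$.

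If $J_i=j$, then $\mathbb E[y_t\mid f_t,x_t=i]=2\Delta f_{t,j}$, so the conditional error probability is $1/2-\Delta c_{tij}$. If $J_i=0$, it is $1/2$. Apply Jensen's inequality and (4) with $\psi_{ij}=T^{-1}\sum_tc_{tij}^2$. The average regret is at least
$$\frac{\beta T\Delta}2\big(1-\sqrt{3/4}\big)>\frac{\beta T\Delta}{16}=R.$$

*Committed learners.* Let $\psi_{ij}$ be the average over $t$ of the probability of committing to $j$, given $x_t=i$ and the earlier transcript. By (4), the average regret is at least $\frac{\beta T\Delta}2\cdot\frac14>R$.

Both cases are contradictions. Hence $n>\mu kd/(64\Delta^2)=2^{-14}kdL^2/(\mu R^2)$. We always have $n\le C$. In the general case we also have $n\le kB$, and a cap of $m$ gives $n\le m\beta T=2mL$. ∎

**Lemma 8.** $C\ge T/2$ and $C>kd/16$.

*Proof.* Let the labels be uniform and let all models be right. A prediction made without a call is wrong with probability $1/2$. Hence $R\ge(T-C)/2$, which proves the first claim.

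For the second, let the contexts be uniform on $[d]$ and the labels uniform. On context $i$, a model $J_i$ is always right, and the other models answer with independent fair bits. The $J_i$ are independent and uniform on $[k]$. Here $L^*=0$. Let $T_i$ and $C_i$ count the rounds and the calls on context $i$. Let $F_i$ be the event that $J_i$ is never called on context $i$.

Replacing the answers of $J_i$ on context $i$ by fair bits leaves the run unchanged until $J_i$ is first called there. The modified run is independent of $J_i$. So $J_i$ is among the first $\lfloor k/4\rfloor$ distinct models called on context $i$ with probability at most $1/4$. By Markov's inequality, $\mathbb P(F_i)\ge3/4-4\mathbb EC_i/k$.

Until $J_i$ is called, each prediction on context $i$ is wrong with probability $1/2$. Chebyshev's inequality gives $\mathbb P(T_i<T/(2d))\le4d/T\le1/8$. If $C\le kd/16$, then
$$R\ge\frac12\sum_i\mathbb E[T_i\mathbb I_{F_i}]\ge\frac T{4d}\sum_i\Big(\mathbb P(F_i)-\frac18\Big)\ge\frac{3T}{32},$$
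a contradiction. ∎

**Lemma 9.** For $\Pi_d$, we have $B+C/(k-1)\ge dT/(512R)$. For some class of at most $T^d$ policies over two models, $B\ge dT/(512R)$.

*Proof.* Let the contexts $(i,p)$ be uniform on $[d]\times[P]$. Model 1 answers with a fair bit. Each other model independently disagrees with it with probability $\nu$. A *cell* of block $i$ is a pair $e=(p,j)$ with $j\ge2$. A round *activates* this cell if its context is $(i,p)$ and model $j$ disagrees with model 1.

Independently for each block, let $J_i$ be $0$ with probability $1/2$, and otherwise a uniform cell. The label equals $f_{t,1}$, unless the round activates a chosen cell $J_i$, in which case it equals $-f_{t,1}$. In each block, a policy either always uses model 1, or uses one model $j$ on one context $(i,p)$ and model 1 elsewhere. So $L^*=0$.

For the first claim take $P=1$ and $\nu=32R/T$, which gives $\Pi_d$. For the second take $k=2$, $\nu=1$ and $P=\lfloor T/(32R)\rfloor$, which gives $(P+1)^d\le T^d$ policies. In both cases, the number $H_e$ of rounds activating a cell is binomial with mean
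$$H=\frac{\nu T}{dP}\in\Big[\frac{32R}d,\frac{64R}d\Big],\qquad\text{so }H\ge32.$$

Consider the run with $J_i=0$. Among the rounds activating $e$, let $Q_e$ count those whose label is queried, and let $E_e$ count those predicted wrongly. If $Q_e=0$, the coupled run with $J_i=e$ makes the same predictions, and so errs on $H_e-E_e$ of these rounds. By the inequalities of Markov and Chebyshev, its expected number of errors in block $i$ is at least
$$\frac H2\Big(1-\mathbb EQ_e-\frac4H\Big)-\mathbb EE_e.$$

Under $J_i=0$, whether a model $j\ge2$ disagrees in a round of block $i$ is independent of the observations until $j$ is called. Separating called from uncalled models gives $\sum_e\mathbb EQ_e\le\nu(C_i+(k-1)B_i)$. Here $C_i$ and $B_i$ are the expected calls and labels in block $i$ given $J_i=0$. The same bound holds for $E_e$, with errors in place of labels. If $\nu=1$, both bounds hold trivially without $C_i$.

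Put $C'=C/(k-1)$ in the first case and $C'=0$ in the second. Since $\mathbb P(J_i=0)=1/2$, the averages of $\mathbb EQ_e$ and $\mathbb EE_e$ over all blocks and cells satisfy
$$\bar Q\le\frac{2H}T(B+C'),\qquad\bar E\le\frac{2H}T(R+C').$$
If $B+C'\le T/(8H)$, then $\bar Q\le1/4$ and $\bar E\le H/16+1/4\le H/8$. It follows that
$$R\ge\frac d2\Big(\frac{5H}{16}-\frac H8\Big)\ge3R,$$
a contradiction. Hence $B+C'>T/(8H)\ge dT/(512R)$. ∎

The bound on $C$ in Theorem 1 follows from Lemmas 7 and 8 when $R\le L/32$. Otherwise $1+L/R\le33$, and Lemma 8 suffices. The remaining claims of Theorems 1 and 2 follow from Lemmas 7 and 9. ∎

### A.2 Proof of Theorem 3

Let $\nu=k/(32C)$, which is less than $1/2$ by Lemma 8. The context is always 1 and the labels are uniform. Under $P_0$, all models err independently with probability $\nu$. The law $P_j$ is the same except that model $j$ never errs. The learner's guarantees apply to $\bar P=k^{-1}\sum_{j\ge1}P_j$.

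For the analysis, add each label to the transcript at the start of its round. Call a prefix of this transcript *live* if at most $k/2$ models have erred in it. If model $j$ has not erred in a prefix, then the prefix is at least as likely under $P_j$ as under $P_0$. So $\bar P\ge P_0/2$ on live prefixes. Under $P_0$, the expected numbers of calls and of mistakes made at live prefixes are therefore at most $2C$ and $2R$.

Work under $P_0$. Let $F$ be the event that at most $k/4$ calls in the whole run return a wrong answer. Outside $F$, more than $k/4$ calls made at live prefixes return a wrong answer. Hence $P_0(F^c)\le2\nu C/(k/4)=1/4$.

Call a round *short* if at most $k/4$ wrong answers were returned before it, and the learner predicts after at most $8m$ calls in it. On $F$, every prefix is live. The expected number of short rounds is therefore at least $3T/4-2C/(8m)\ge T/2$. In a short round, the prediction is made at a live prefix, since $k/4+8m\le k/2$.

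Shortness and the prediction are determined by the seed, the earlier rounds, and the answers seen before predicting. Given this information, Bayes' rule assigns probability at least $\nu^{8m}/2$ to each label in a short round. Thus $2R\ge T\nu^{8m}/4$, which is the first inequality. The second follows from $T\ge C/m\ge k/(16m)$. ∎

## B Proofs for the Adversarial Setting

In both modes, $\gamma_t\le1$ and $1/\delta_t$ is an integer of at least 2. Both are determined before round $t$. Also, $\eta_t$ is nonincreasing, and $\gamma_t\delta_t\le\ln N/R_0$.

### B.1 One round

Fix a round and drop its index. Let $\mathbb E_t$ condition on the past and on the environment's choice in this round. Let $M=h/\delta\ge2h$ be the panel size.

For an answer $a$ with $Z=D(a,b)$, assumption (1) gives $|\sqrt{\ell(a,y)}-\sqrt r|\le\sqrt Z$ and $Z\le K(\ell(a,y)+r)$. Therefore
$$Z/K-r\le\ell(a,y)\le2(r+Z),\qquad(\ell(a,y)-r)^2\le Z(2\sqrt r+\sqrt Z)^2\le2Z^2+8rZ.\tag{5}$$
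By (2),
$$\max\Big\{\gamma s,\ \gamma\delta\frac{r+\tau}2\Big\}\le z\le\gamma s+\gamma\delta\frac{r+\tau}2.\tag{6}$$
Consequently,
$$\max\{g_j,|g_j-r|\}\le2(r+\tau)\le\frac{4z}{\gamma\delta}.\tag{7}$$
In particular, $z=0$ implies $g=0$ and $r=0$. So, given the anchor and the panel, the increments in (3) always have means $\langle\pi_i(x),g\rangle-r$ and $\bar g$.

Given the anchor, define the *rank* of a draw as the probability that an independent draw outranks it. Because of the marks, the rank $v$ is uniform on $(0,1)$. The distance to the anchor equals $\phi(v)$ almost surely, for a nonincreasing function $\phi:(0,1)\to[0,1]$.

Let $\theta$ be the $h$-th smallest rank in the panel. Then $\theta$ is independent of the anchor, $\mathbb E_t\theta=h/(M+1)\le\delta$, and $\tau=\phi(\theta)$. The candidate is replaced exactly when its rank is below $\theta$. Finally,
$$s=\int_0^1\min\{\phi(v),\tau\}\,dv\ge\theta\tau.$$

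**Lemma 10.** Let $I=\int_0^\delta\min\{\phi(v),\tau\}\,dv$. Given the anchor, both $\mathbb EI$ and $\delta\phi(\delta)$ are at most $12\,\mathbb E[\theta\tau]$.

*Proof.* We have $\min\{\phi(v),\tau\}=\phi(\max\{v,\theta\})$, so all three quantities are linear in $\phi$. By integrating over level sets, it suffices to take $\phi$ to be the indicator of an interval with endpoints $0$ and $u$. We must show that
$$\max\big\{\min(u,\delta)\,\mathbb P(\theta\le u),\ \delta\,\mathbb I\{u\ge\delta\}\big\}\le12\,\mathbb E[\theta\,\mathbb I\{\theta\le u\}].$$
The density of $\theta$ is $p(x)\propto x^{h-1}(1-x)^{M-h}$. On $(0,\delta]$,
$$(\ln p)'(x)\ge\frac{h-1}\delta-\frac{M-h}{1-\delta}=-\frac1\delta.$$
For $u\le\delta$ and $x\le u/2$, this gives $p(x+u/2)\ge p(x)/2$. Hence $\mathbb P(u/2<\theta\le u)\ge\mathbb P(\theta\le u)/3$, and
$$\mathbb E[\theta\,\mathbb I\{\theta\le u\}]\ge\frac u6\,\mathbb P(\theta\le u).$$
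This settles $u<\delta$.

If a binomial variable has an integer mean, that mean is a median (Jogdeo and Samuels, 1968). So $\mathbb P(\theta\le\delta)=\mathbb P(\mathrm{Bin}(M,\delta)\ge h)\ge1/2$. For $u\ge\delta$, the last display applied at $\delta$ gives $\mathbb E[\theta\,\mathbb I\{\theta\le u\}]\ge\delta/12$. ∎

**Lemma 11.** $\mathbb E_tr\le12K\,\mathbb E_t\bar g$ and $\mathbb E_ts\le13K^2\,\mathbb E_t\bar g$.

*Proof.* Let $u(x)=\sum_jw_j\mathbb I\{\ell_j>x\}$. At most $h-1$ panel members are farther than $\tau$ from the anchor. By (5), the $h$-th largest loss in the panel, $\ell_{(h)}$, is at most $2(r+\tau)$. Thus $g_j\ge\min\{\ell_j,\ell_{(h)}\}$, and
$$\mathbb E_t\bar g\ge\int_0^\infty u(x)\,\mathbb P\big(\mathrm{Bin}(M,u(x))\ge h\big)\,dx.$$

Suppose that at least $h+1$ of the $2h+1$ draws in step 2 have loss at most $x$. By (1), these draws are within distance $2Kx$ of one another. By its choice, the anchor also has $h+1$ draws within distance $2Kx$. One of those has loss at most $x$, so (1) gives $r\le2x+4Kx\le6Kx$. Writing $u=u(x)$, we obtain
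$$\mathbb P(r>6Kx)\le\mathbb P(\mathrm{Bin}(2h+1,u)\ge h+1)\le\frac{2h+1}{h+1}\,u\,\mathbb P(\mathrm{Bin}(2h,u)\ge h)\le2u\,\mathbb P(\mathrm{Bin}(M,u)\ge h).$$
The middle step is Markov's inequality for $Q\,\mathbb I\{Q\ge h+1\}$, where $Q\sim\mathrm{Bin}(2h+1,u)$. Integrating over $x$ proves the first claim.

For the second, we have $\min\{D(f_j,b),\tau\}\le K(g_j+r)$. This follows from (1) if $g_j=\ell_j$, and from $\tau\le g_j$ otherwise. Hence $s\le K(\bar g+r)$, and the first claim applies. ∎

**Lemma 12 (Trimming pays for variance).** Let $\sigma=\frac\eta z\sum_jw_j(g_j-r)^2$, with $\sigma=0$ if $z=0$. Then
$$\mathbb E_t[\ell(\hat a,y)+2\sigma]\le(1+48K\delta)\,\mathbb E_t\bar g.$$

*Proof.* Condition on the anchor and the panel. Let the candidate have rank $v$, distance $Z=\phi(v)$ and clipped loss $g$. By (5):

- If $v>\theta$, then $Z\le\tau$ and the loss is not clipped. The learner loses $g$, and $(g-r)^2\le2Z^2+8rZ$.
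- If $v<\theta$, then $Z\ge\tau$ and $g\ge\tau/K-r$. The learner loses $r\le g-\tau/K+2r$, and $(g-r)^2\le(r+2\tau)^2\le2r^2+8\tau^2$.

Averaging over $v$, the learner's expected loss is at most $\bar g-\theta\tau/K+2\theta r$. Since $\theta$ is independent of $r$,
$$\mathbb E_t\ell(\hat a,y)\le\mathbb E_t\bar g-\mathbb E_t[\theta\tau]/K+2\delta\,\mathbb E_tr.\tag{8}$$
The same two cases give
$$\sum_jw_j(g_j-r)^2\le8\int_0^1\min\{\phi(v),\tau\}^2dv+8rs+2\theta r^2\le8\tau I+8\phi(\delta)s+8rs+2\theta r^2,$$
where we split the integral at $\delta$.

Multiply by $\gamma\delta/z$. Use $z\ge\gamma s$ on the two middle terms, and $z\ge\gamma\delta(r+\tau)/2$ on the other two. This yields
$$600K\sigma\le16I+8\delta\phi(\delta)+8\delta r+4\theta r.$$
By Lemma 10, $600K\,\mathbb E_t\sigma\le288\,\mathbb E_t[\theta\tau]+12\delta\,\mathbb E_tr$. Hence $2\mathbb E_t\sigma\le\mathbb E_t[\theta\tau]/K+2\delta\,\mathbb E_tr$. Add this to (8) and apply Lemma 11. ∎

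**Lemma 13.** For every $\omega\ge1$, we have $\mathbb E_tz\le34K^2\omega\gamma\,\mathbb E_t\bar g+\gamma\delta\,\omega^{-h}$.

*Proof.* Since $\theta\tau\le s$ and $\tau\le1$, we have $\delta\tau\le e\omega s+\delta\,\mathbb I\{\theta<\delta/(e\omega)\}$. A union bound gives
$$\mathbb P\Big(\theta<\frac\delta{e\omega}\Big)\le\binom Mh\Big(\frac\delta{e\omega}\Big)^h\le\omega^{-h}.$$
By (6) and $\delta\le1/2$, we get $\mathbb E_tz\le\gamma(1+e\omega/2)\mathbb E_ts+\gamma\,\mathbb E_tr/4+\gamma\delta\omega^{-h}$. Apply Lemma 11. ∎

### B.2 Proof of Theorem 4

We begin with the standard analysis of exponential weights. Let $\xi_{t,i}=S_{t,i}-S_{t-1,i}$. By (7), $|\eta_t\xi_{t,i}|\le1$. Define
$$\Phi_t(\eta)=-\frac1\eta\ln\Big(\frac1N\sum_ie^{-\eta S_{t,i}}\Big).$$
The inequalities $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\ln(1+x)\le x$ give
$$\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\ge\langle q_t,\xi_t\rangle-\eta_t\langle q_t,\xi_t^2\rangle.$$
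By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. Since $\eta_t$ is nonincreasing in $t$, the left sides sum to at most $\Phi_T(\eta_T)\le S_{T,i}+\ln N/\eta_T$, for every $i$.

Let $G=\mathbb E\sum_t\bar g_t=\mathbb E\hat G_T$ and $V=\mathbb E\sum_t\sigma_t$. Take expectations with $i$ the best policy. The terms $r_t$ cancel, $g_t\le\ell_t$, and Jensen's inequality gives $\mathbb E[\eta_t\langle q_t,\xi_t^2\rangle]\le\mathbb E\sigma_t$. Therefore
$$G\le L^*+\mathbb E\frac{\ln N}{\eta_T}+V.\tag{9}$$
Summing Lemma 12 gives
$$\mathbb E\sum_t\ell(\hat a_t,y_t)+2V\le G+48K\,\mathbb E\sum_t\delta_t\bar g_t.\tag{10}$$
Define
$$\mathcal E=\mathbb E\frac{\ln N}{\eta_T}+48K\,\mathbb E\sum_t\delta_t\bar g_t.$$
Substituting (9) into (10) bounds the regret. Dropping the nonnegative loss in (10) and substituting into (9) bounds $G$. The results are
$$\mathcal R_T\le\mathcal E,\qquad G\le2L^*+2\mathcal E.\tag{11}$$
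We will also use $\hat G_t-\hat G_{t-1}\le4/(\gamma_t\delta_t)$, which follows from (7).

*Additive mode.* Here $X_t\ge1$ and $2\sqrt{X_{t-1}}\le1/\delta_t\le3\sqrt{X_{t-1}}$. Hence $X_t-X_{t-1}\le4/(\delta_t\ln N)\le18X_{t-1}$, and
$$\delta_t(X_t-X_{t-1})\le\frac{\sqrt{19}+1}2\big(\sqrt{X_t}-\sqrt{X_{t-1}}\big).$$
Thus both $\sum_t\delta_t(\hat G_t-\hat G_{t-1})$ and $\ln N/\eta_T$ are $O(\gamma^{-1}\ln N\sqrt{X_T})$. By Jensen's inequality,
$$\mathcal E=O\big(R_0+\sqrt{G\ln N/\gamma}\big).$$
Since $\ln N/\gamma\le R_0$, inequality (11) gives $G=O(L^*+R_0)$. Therefore $\mathcal R_T=O(R_0+\sqrt{L^*\ln N/\gamma})$.

*Multiplicative mode.* Let $R_1=600K\epsilon R_0/\delta=O(R_0)$. Then $\mathbb E[\ln N/\eta_T]\le600K\,\mathbb EY_T/\delta=R_1+K\delta G$. Using $K\delta\le\epsilon/200$ and (11),
$$\mathcal E\le R_1+49K\delta G\le R_1+\frac{\epsilon G}4\le R_1+\frac{\epsilon L^*}2+\frac{\mathcal E}2.$$
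Hence $\mathcal R_T\le\mathcal E\le\epsilon L^*+2R_1$. Again $G=O(L^*+R_0)$. ∎

### B.3 Proof of Theorem 5

*Audits.* We first show that $\mathbb E\sum_t\gamma_t\bar g_t=O(W)$. In additive mode, the left side equals $\gamma G=O(W)$.

In multiplicative mode, $Y_t-Y_{t-1}\le4\delta Y_{t-1}/(600\ln N)\le Y_{t-1}$. Since $x\le2\ln(1+x)$ on $[0,1]$,
$$\sum_t\gamma_t(\hat G_t-\hat G_{t-1})=\frac{600\ln N}{\delta^2}\sum_t\frac{Y_t-Y_{t-1}}{Y_{t-1}}\le\frac{1200\ln N}{\delta^2}\ln\frac{Y_T}{Y_0}.$$
We have $\mathbb EY_T/Y_0=1+\delta^2G/(600\epsilon R_0)=O(1+\epsilon L^*/R_0)$. The claim follows from Jensen's inequality.

By Lemma 13, for every $\omega\ge1$,
$$\mathbb E\sum_tU_t\le O(\omega W)+\omega^{-h}\,\frac{T\ln N}{R_0}.\tag{12}$$

*Labels.* Labels are queried only in audits and spot checks. The expected number of spot checks is at most $T\ln N/R_0$. Taking $\omega=1$ in (12) gives the bound on $B$.

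*Calls.* Take $\omega=k^{1/h}$ in (12). Since $R_0\ge\ln N$, audits cost $O(k^{1+1/h}W)+T$ calls in expectation. In each round, the anchor and the candidate cost at most $2h+2$ calls. The spot check costs at most $\gamma_t\delta_t\cdot h/\delta_t\le h$ calls in expectation. It remains to count the panel members inspected for steps 4 and 5.

Member $i$ is inspected only if fewer than $h$ of the first $i-1$ members outrank the candidate. By exchangeability, this has probability $\min\{1,h/i\}$. The expected cost is thus at most $h(1+\ln(1/\delta_t))$. In both modes $\mathbb E[1/\delta_t]=O(T)$, because $R_0\le T$ and $G\le T$. By Jensen's inequality, the cost is $O(h\log T)$ per round.

If $D$ takes values in $\{0,1\}$, we inspect the panel more cheaply. When $D(a,b)=0$, the answers $a$ and $b$ have the same loss by (1), and step 5 has probability zero. We predict $a$ without inspection, which leaves the analysis unchanged.

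Given the anchor, let $u$ be the probability that $D(a,b)=1$. In that case we make two scans, each stopping when it has found $h$ members at distance 1. The first scans the members whose marks exceed the candidate's, and it decides step 4. The second scans the whole panel, and it determines $\tau_t$. Answers are independent of marks, so each scan has expected length at most $h/u$. The expected cost per round is at most $u\cdot2h/u=2h$. ∎

### B.4 Proof of Corollary 6

Use additive mode with $h=\lceil\log_2k\rceil$, $R_0=R/c_2$ and $\gamma=(L+R_0)\ln N/R_0^2$, where $c_2\ge1$ is a constant. Then $\ln N/\gamma\le R_0$ and $\sqrt{L\ln N/\gamma}\le R_0$. If $c_1$ is large enough in terms of $c_2$, then also $\gamma\le1$.

Theorem 4 gives $\mathcal R_T=O(R_0)$, which is at most $R$ when $c_2$ is large enough. We have $W\le(1+L/R_0)^2\ln N$, so Theorem 5 gives the stated costs.

For $\Pi_d$ we have $\ln N=d\ln k$, and Theorem 1 matches the bound on $C$ up to $O(\log k)$. For $0\le\lambda\le k$, every $(L,R)$-good learner satisfies
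$$C+\lambda B\ge\max\{C,\ \lambda(B+C/k)\}\ge\frac c2\Big(T+kd(1+L/R)^2+\lambda\frac{dT}R\Big).$$
Since $\lambda dL^2/R^2\le kd(1+L/R)^2$, the total cost of TRIM exceeds this by a factor of at most $O(\log k)$. ∎
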